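# Which Samples Are Support Vectors? Asymptotic Independence and the Length of the Regularization Path

Claude

*Autonomous unpublished manuscript*

## Abstract

On noisy data the fraction of support vectors of the Gaussian L1-SVM is known to approach twice the Bayes risk. We describe which samples these are. For well separated regularization parameters, the support vector sets of a single training set behave like independent random selections with an explicit selection probability. Samples therefore keep entering and leaving the support. In particular, the regularization path, whose length was conjectured to be linear in the sample size $n$, has $\Omega(n\log n)$ breakpoints for every noisy non-degenerate distribution with a density and two non-vanishing classes. For regular decision boundaries we obtain $n^{1+c}$ breakpoints on spheres of any dimension, and up to $\Omega(n^2/\log n)$ on the circle.

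## 1 Introduction

Let $T=(z_1,\dots,z_n)$ be a training set with $z_i=(x_i,y_i)\in X\times Y$ and $Y:=\{-1,1\}$. Let $H$ be the reproducing kernel Hilbert space of a kernel $k$ on $X$. The standard support vector machine, or L1-SVM, returns a function $g_\lambda=f_\lambda+b_\lambda$ that minimizes

$$\lambda\|f\|_H^2+\frac1n\sum_{i=1}^n L\big(y_i(f(x_i)+b)\big),\qquad f\in H,\ b\in\mathbb R, \tag{1}$$

where $L(t):=\max\{0,1-t\}$. Our main example is the Gaussian RBF kernel $k(x,x')=\exp(-\sigma^2\|x-x'\|_2^2)$ with fixed $\sigma>0$.

The solution is a kernel expansion over some of the samples, the support vectors. Steinwart [1] found their asymptotic number, motivated by the cost of training and of evaluation. In practice, however, (1) is solved for many values of $\lambda$, and the cost then also depends on whether the support vectors stay the same. They are commonly pictured as the intrinsically difficult samples, so that each sample should change its status only a few times as $\lambda$ varies.

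We show that this picture fails on noisy data. Asymptotically, the samples whose labels disagree with the Bayes decision make up one half of the support vectors. The other half is selected afresh whenever $\lambda$ changes its scale.

Section 2 fixes the notation and reviews earlier work. Section 3 states and discusses the results, and Section 4 contains the proofs.

## 2 Notations and known results

The set $X\subset\mathbb R^d$ is a closed ball or the unit sphere. The samples are drawn independently from a distribution $P$ whose marginal $P_X$ has a density with respect to the Lebesgue or the surface measure, respectively. We write $\eta(x):=P(1|x)$. The Bayes decision function is $f_P:=\operatorname{sgn}(2\eta-1)$, the Bayes risk is $\mathcal R_P:=\int\min\{\eta,1-\eta\}\,dP_X$, and $\mathcal S_P:=P_X(0<\eta<1)$. The $L$-risk and the empirical $L$-risk are denoted by $\mathcal R_{L,P}$ and $\mathcal R_{L,T}$.

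Following [1], $P$ has *two non-vanishing classes* if both $\{\eta>1/2\}$ and $\{\eta<1/2\}$ have positive measure. It is *noisy non-degenerate* if $P_X(\eta\notin\{0,1/2,1\})>0$.

All our kernels are analytic near $X$ and universal, the latter meaning that $H$ is dense in $C(X)$. The Gaussian RBF kernel has both properties. We scale the dual problem of (1) as

$$\text{maximize}\quad\frac1n\sum_i a_i-\frac1{4\lambda}\Big\|\frac1n\sum_i y_ia_ik(x_i,\cdot)\Big\|_H^2\quad\text{subject to}\quad a\in[0,1]^n,\ \sum_i y_ia_i=0. \tag{2}$$

The kernel matrix is almost surely positive definite. The solution $a(\lambda)$ is then unique, and it is continuous and piecewise affine in $\lambda$ (cf. [5], [6]). We put

$$SV(\lambda):=\{i:a_i(\lambda)>0\}.$$

A *breakpoint* is a value of $\lambda$ near which $a(\cdot)$ is not affine. The number of all breakpoints is $N_T$, and $N_T(m)$ is the number of those in $[m^{-m},\infty)$. The parametrization $\lambda=m^{-m}$ is convenient because $g_\lambda$ then behaves, for the Gaussian kernel, like a polynomial of degree of order $m$.

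Building on [2], it was proved in [1] that

$$\#SV(\lambda_n)/n\to2\mathcal R_P \tag{3}$$

in probability. This assumes that $X$ is a ball, that $P$ is noisy non-degenerate with two non-vanishing classes, and that $\lambda_n\to0$ slowly enough. Analogues for other loss functions are given in [3] and [4]. These results count the support vectors for one parameter at a time.

Hastie, Rosset, Tibshirani and Zhu [5] gave an algorithm that computes the whole path $a(\cdot)$ with one step per breakpoint. Their experiments suggested that $N_T$ is about four to six times the size of the smaller class. According to [6], this conjecture of linear length was later repeated for many related methods. Gärtner, Jaggi and Maria [6] refuted its worst-case version by constructing $n$ points in dimension about $n/2$ with an exponentially long path. For the Lasso, a similar construction is given in [7], while [8] shows that a small random perturbation makes the length polynomial. These constructions leave open what happens for samples from a fixed distribution, which is the setting in which the conjecture was made.

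## 3 New results

We define

$$\rho(x,y):=\frac{\min\{\eta(x),1-\eta(x)\}}{P(y|x)}.$$

Thus $\rho=1$ if $y$ is the less likely label at $x$, and otherwise $\rho$ is the odds of a wrong label. Note that $\int\rho\,dP=2\mathcal R_P$. Our main result says that the SVM acts as if it tossed a coin with success probability $\rho(z_i)$ for each sample, independently for each scale of $\lambda$.

**Theorem 3.1** *Let $k$ be a Gaussian RBF kernel on a closed ball $X\subset\mathbb R^d$, and let $P$ have two non-vanishing classes. For $j=1,\dots,r$ let $\lambda_{n,j}=m_{n,j}^{-m_{n,j}}$, where*

$$m_{n,1}\to\infty,\qquad m_{n,j+1}/m_{n,j}\to\infty\quad(j<r),\qquad m_{n,r}/n^{1/d}\to0.$$

*For $S\subset\{1,\dots,r\}$ let $I_S$ be the set of indices that belong to $SV(\lambda_{n,j})$ exactly for $j\in S$. Then for every bounded measurable $h:X\times Y\to\mathbb R$ we have*

$$\frac1n\sum_{i\in I_S}h(z_i)\to\int h\,\rho^{|S|}(1-\rho)^{r-|S|}\,dP$$

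*in probability.*

**Remark 3.2** The case $r=1$, $h=1$ contains (3). In general, the fraction of samples used by all $r$ machines tends to $\int\rho^r\,dP$, and the fraction used by at least one tends to $1-\int(1-\rho)^r\,dP$. If $P_X(\eta=1/2)=0$, these two numbers converge to $\mathcal R_P$ and $\mathcal S_P$ as $r\to\infty$. So the three constants $\mathcal R_P\le2\mathcal R_P\le\mathcal S_P$ of [1], [2] all describe the L1-SVM. They measure the common core of its support vector sets, a single set, and their union.

**Example 3.3** Suppose that each label is flipped with probability $0.1$. Train the SVM on the same data with $\lambda_n=1/\log n$ and with $\lambda_n=n^{-1/3}$. In the limit both machines use 20% of the samples. But only one ninth of the correctly labelled support vectors of the first machine are support vectors of the second.

The coin tosses are non-trivial exactly when $\int\rho(1-\rho)\,dP>0$, that is, when $P$ is noisy non-degenerate. In that case the path cannot have linear length.

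**Theorem 3.4** *Let $k$, $X$ and $P$ be as in Theorem 3.1, and let $P$ be noisy non-degenerate. Then there are $c,m_0>0$ such that, with probability tending to 1,*

$$N_T(m)\ge c\,n\log m\qquad\text{for all } m_0\le m\le n^{1/d}.$$

*In particular, $N_T=\Omega(n\log n)$.*

Without a rate, this holds for all kernels for which (3) was proved in [1].

**Theorem 3.5** *Let $k$ be an analytic and universal kernel on a closed ball, and let $P$ be noisy non-degenerate with two non-vanishing classes. Then $N_T/n\to\infty$ in probability.*

For regular decision boundaries we can prove a much faster turnover. We consider inputs normalized to unit length.

**Theorem 3.6** *Let $k$ be a Gaussian RBF kernel on the unit sphere of $\mathbb R^d$, $d\ge2$, and let $P_X$ have a positive $C^\infty$ density. Assume that the two classes are non-empty open sets whose common boundary is a closed $C^\infty$ hypersurface $\Gamma$, and that labels are flipped with constant probability $q\in(0,1/2)$. Then there are $c,m_0>0$ such that, with probability tending to 1,*

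$$N_T(m)\ge c\,n\,m^{1/5}\qquad\text{for all } m_0\le m\le n^{c}.$$

*In particular, $N_T\ge n^{1+c'}$ for some $c'>0$.*

**Theorem 3.7** *Let $k$ be a Gaussian RBF kernel on the unit circle. Let the density of $P_X$ be bounded above and away from 0, let $\eta$ be bounded away from 0 and 1, and let $P$ have two non-vanishing classes. Assume that there are a finite set $\Gamma$ and constants $\beta\ge0$, $c_\eta>0$ such that $f_P$ is constant on each arc of $X\setminus\Gamma$ and*

$$|2\eta(x)-1|\ge c_\eta\operatorname{dist}(x,\Gamma)^\beta,\qquad x\notin\Gamma.$$

*Then there are $c,m_0>0$ such that, with probability tending to 1,*

$$N_T(m)\ge c\,n\,m\qquad\text{for all } m_0\le m\le(n/\log n)^{1/(1+2\beta)}.$$

**Example 3.8** Draw points uniformly from the circle, label them by the half circle in which they lie, and flip each label with probability $0.1$. Then $\beta=0$, so the path has $\Omega(n^2/\log n)$ breakpoints. The proof shows that the average sample enters and leaves the support $\Omega(n/\log n)$ times. For the smooth model $\eta(\theta)=\frac12+\frac14\sin\theta$ we obtain $N_T\ge n^{4/3-o(1)}$.

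**Remark 3.9** The bounds apply to every algorithm that reports the exact path. They do not apply to approximate paths such as those of [9]. The largest bounds use exponentially small values of $\lambda$. If the path is stopped at $\lambda=n^{-a}$, then $m\asymp\log n/\log\log n$, and Theorems 3.4 and 3.7 give $\Omega(n\log\log n)$ and $\Omega(n\log n/\log\log n)$ breakpoints. Such slow growth would be hard to distinguish from linear growth in experiments. We prove no upper bounds on $N_T$, and we do not expect the exponent $1/5$ to be sharp.

## 4 Proofs

The letters $c,C$ denote positive constants that do not depend on $n$, $T$ or $\lambda$. We write w.h.p. for "with probability tending to 1", and $P_T$ for the empirical measure. We may assume that the $x_i$ are distinct and that both labels occur. Put

$$\nu_\lambda:=\frac1n\sum_i y_ia_i(\lambda)\delta_{x_i}.$$

Then $\nu_\lambda(X)=0$ and $f_\lambda=\frac1{2\lambda}\int k(x,\cdot)\,d\nu_\lambda(x)$. The Karush-Kuhn-Tucker conditions read

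$$y_ig_\lambda(x_i)<1\ \Rightarrow\ a_i=1,\qquad y_ig_\lambda(x_i)>1\ \Rightarrow\ a_i=0. \tag{4}$$

Comparison with the zero function in (1) gives $\mathcal R_{L,T}(g_\lambda)\le1$ and

$$\|f_\lambda\|_H\le\lambda^{-1/2},\qquad\Big|\int u\,d\nu_\lambda\Big|=2\lambda|\langle u,f_\lambda\rangle|\le2\sqrt\lambda\,\|u\|_H\quad(u\in H). \tag{5}$$

By (4) we have $L(y_ig_\lambda(x_i))=a_i(1-y_ig_\lambda(x_i))$. Averaging yields an identity that is also central in [1]:

$$\frac1n\sum_i a_i(\lambda)=\mathcal R_{L,T}(g_\lambda)+2\lambda\|f_\lambda\|_H^2\ge\mathcal R_{L,T}(g_\lambda). \tag{6}$$

The function $g_\lambda$ is never constant. Otherwise $2\lambda\|f_\lambda\|_H^2=\int g_\lambda\,d\nu_\lambda=0$, so $a=0$, and (4) fails for one of the labels.

We also need a quantitative version of this. Since both classes are non-vanishing, the best $L$-risk of a constant, $2\min_yP(X\times\{y\})$, exceeds $2\mathcal R_P$. By universality some fixed $f_0\in H$ beats every constant by an amount $3c_0>0$. Put $\lambda_0:=c_0/\|f_0\|_H^2$. Comparison with $f_0$ shows that w.h.p. $\mathcal R_{L,T}(g_\lambda)\le\inf_b\mathcal R_{L,T}(b)-c_0$ for all $\lambda\le\lambda_0$. As $L$ is 1-Lipschitz, w.h.p.

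$$\operatorname{osc}f_\lambda:=\max_Xf_\lambda-\min_Xf_\lambda\ge c_0\qquad\text{for all }\lambda\le\lambda_0. \tag{7}$$

The first lemma turns changes of the support into breakpoints.

**Lemma 4.1** *Almost surely, for all $\lambda_1>\dots>\lambda_r$, the interval $[\lambda_r,\lambda_1]$ contains at least $\frac18\sum_{j<r}\#\big(SV(\lambda_j)\triangle SV(\lambda_{j+1})\big)$ breakpoints.*

***Proof:*** We first show that, for every $\lambda$ and every solution $g_\lambda$, at most four indices satisfy both $a_i=0$ and $y_ig_\lambda(x_i)=1$.

Fix $y\in Y$, disjoint index sets $F,B$ and three further indices. Condition on the samples in $F\cup B$. Let $V$ be the space of functions

$$u=\sum_{i\in F}c_ik(x_i,\cdot)+c\sum_{i\in B}y_ik(x_i,\cdot)+b-ty$$

whose real parameters satisfy $u(x_i)=t(y_i-y)$ for $i\in F$. The $c_i$ are determined by $(c,b,t)$, so $\dim V\le3$. A non-zero analytic function vanishes only on a null set. Hence almost surely no non-zero element of $V$ vanishes at all three further points.

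Now suppose that there were five indices as above. Three of them share a label $y$. For $F=\{i:0<a_i<1\}$ and $B=\{i:a_i=1\}$, the function $g_\lambda-y$ lies in $V$ and vanishes at these three points. So $g_\lambda$ is constant, a contradiction.

Let $i\in SV(\lambda_j)\triangle SV(\lambda_{j+1})$. Then there is a $\lambda^*$ with $a_i(\lambda^*)=0$ such that $0<a_i<1$ on a one-sided punctured neighbourhood of $\lambda^*$ inside $[\lambda_{j+1},\lambda_j]$. Since $a_i\ge0$, this $\lambda^*$ is a breakpoint. The limit of $g_\lambda$ from that side is a solution at $\lambda^*$ with $y_ig(x_i)=1$. So each side of each breakpoint is used at most four times. ∎

We now let $X$ be a ball. For $M$ a power of two, the *cubes of level $M$* are the intersections of $X$ with the cubes of the grid $M^{-1}\mathbb Z^d$. A *step function of level $M$* is constant on each such cube $Q$ or, if it is defined on $X\times Y$, on each set $Q\times\{y\}$.

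The next two lemmas say that, for $\lambda=m^{-m}$, the SVM does not resolve levels far above $m$ but does resolve all levels far below $m$.

**Lemma 4.2** *Let $k$ be Gaussian. For every $\delta>0$ there is a $K_1$ with the following property. Let $m\ge K_1$, $M\ge K_1m$, $t\in\mathbb R$, $\|f\|_H\le m^{m/2}$ and $\operatorname{osc}f\ge c_0$. Then the cubes of level $M$ on which $f$ takes the value $t$ have total $P_X$-measure at most $\delta$.*

***Proof:*** The function $f$ has an entire extension with $|f(z)|\le\|f\|_He^{2\sigma^2\|z\|^2}$ (cf. [10]). Let $p$ be its Taylor polynomial of degree $D=\lceil3m\rceil$. Cauchy's estimate for $\zeta\mapsto f(\zeta x)$ on $|\zeta|=\sqrt D$ gives

$$|f-p|\le\epsilon:=(C/m)^m\quad\text{on }X.$$

So each cube in question either lies in $E:=\{x\in X:|p(x)-t|\le\epsilon\}$ or meets one of the sets $\{p=t\pm\epsilon\}$.

The Remez inequality of [11] states that

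$$\sup_X|p-t|\le(4d\operatorname{vol}X/\operatorname{vol}E)^D\sup_E|p-t|.$$

For large $m$ the left side is at least $c_0/3$, whence $\operatorname{vol}E\le Cm^{-1/4}$.

By [12], the $s$-neighbourhood of the zero set of a non-zero polynomial of degree $D$ has volume at most $C\sum_{j=1}^d(Ds)^j$ within a fixed ball. With $s=\sqrt d/M$, the cubes of the second kind thus have total volume at most $C/K_1$. The absolute continuity of $P_X$ finishes the proof. ∎

**Lemma 4.3** *Let $k$ be Gaussian. For every $\delta\in(0,1)$ there is a $K_2$ with the following property. For each step function $\varphi:X\to\{-1,1\}$ of level $M$ there is a $u\in H$ with $\|u\|_H\le(K_2M)^{K_2M}$ and $|u|\le2$. Moreover, $|u-\varphi|\le\delta$ outside a union of cubes of level at most $K_2M$ whose $P_X$-measure is at most $\delta$.*

***Proof:*** Choose a power of two $J$, independent of $M$, such that the cubes of level $JM$ adjacent to the grid hyperplanes of level $M$ have $P_X$-measure at most $\delta$. Modify $\varphi$ on these cubes to obtain a $JM$-Lipschitz function $\tilde\varphi:\mathbb R^d\to[-1,1]$.

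By Jackson's theorem, $e^{\sigma^2\|x\|^2}\tilde\varphi$ is within $\delta$ of a polynomial $p$ of degree $D\le CJM/\delta$ on a fixed cube containing $X$. The coefficients of $p$ are bounded by $C^{D+1}$. By [10] we have $\|e^{-\sigma^2\|x\|^2}x^\alpha\|_H^2\le\alpha!/(2\sigma^2)^{|\alpha|}$. Hence $u:=e^{-\sigma^2\|x\|^2}p$ is as required. ∎

**Proposition 4.4** *Let $k$, $X$ and $P$ be as in Theorem 3.1. For every $\varepsilon>0$ there is a $K\ge2$ such that w.h.p. the following statements hold for all $\lambda=m^{-m}$ with $K^2\le m\le n^{1/d}/K^2$ and all step functions $\psi:X\times Y\to[-1,1]$.*

*(a) There is a $\{0,1\}$-valued step function $A_\lambda$ of level at most $Km$ such that $a_i(\lambda)=A_\lambda(z_i)$ for all but $\varepsilon n$ indices.*

*(b) If $\psi$ has level at most $m/K$, then $\big|\frac1n\sum_ia_i(\lambda)\psi(z_i)-\int\rho\psi\,dP\big|\le\varepsilon$.*

*(c) If $\psi$ has level at most $n^{1/d}/K$, then $\big|\int\psi\,d(P_T-P)\big|\le\varepsilon$.*

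***Proof:*** Let $\delta:=\varepsilon/28$. The sum $\sum_{Q,y}|(P_T-P)(Q\times\{y\})|$ over the cubes of level $M$ increases with $M$, and its expectation is at most $C\sqrt{M^d/n}$. If $K$ is large, the bounded differences inequality shows that w.h.p. it is at most $\delta$ for all $M\le n^{1/d}/K$. This gives (c). We work on this event and assume (7).

Apply Lemma 4.2 to the values $g_\lambda=\pm1$, at a level between $K_1m$ and $2K_1m$. The exceptional cubes contain at most $3\delta n$ samples. Each remaining cube is connected, so $g_\lambda\pm1$ have constant signs on it. There (4) determines $a_i$ from the cube and the label. This proves (a).

For (b), let $Q$ run through the cubes of the largest level $M\le m/K$, and put

$$u_{Q,y}:=\frac1n\sum_{z_i\in Q\times\{y\}}a_i,\qquad w_Q:=\int_Q\min\{\eta,1-\eta\}\,dP_X=\int_{Q\times\{y\}}\rho\,dP.$$

It suffices to show that $\sum_{Q,y}|u_{Q,y}-w_Q|\le28\delta$.

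First, the two labels balance on these cubes. Apply Lemma 4.3 to the signs of the numbers $\nu_\lambda(Q)$. For large $K\ge4K_2$, (5) yields

$$\sum_Q|u_{Q,1}-u_{Q,-1}|\le2m^{-m/2}(m/4)^{m/4}+\delta+3\cdot2\delta\le8\delta. \tag{8}$$

Second, the total mass is large. For each $t$, Lemma 4.2 shows that the classifier $\operatorname{sgn}(g_\lambda-t)$ agrees with a step function of level at most $Km$ outside cubes of measure at most $\delta$. Its empirical error is therefore at least $\mathcal R_P-2\delta$. Since $L(yv)\ge\int_{-1}^1\mathbf 1\{y(v-t)<0\}\,dt$, we obtain from (6) that

$$\sum_{Q,y}u_{Q,y}\ge2\mathcal R_P-4\delta. \tag{9}$$

Finally, let $v_Q:=\min_yu_{Q,y}$ and $p_Q:=\min_yP_T(Q\times\{y\})$, so that $v_Q\le p_Q$. By martingale convergence, $\sum_Q|\min_yP(Q\times\{y\})-w_Q|\to0$ as $M\to\infty$. Since $M\ge K/2$, we get $\sum_Q|p_Q-w_Q|\le2\delta$ for large $K$. By (8) and (9) we have $\sum_Qv_Q\ge\mathcal R_P-6\delta$. It follows that $\sum_Q(p_Q-v_Q)\le8\delta$, and so $\sum_Q|v_Q-w_Q|\le10\delta$. Together with (8) this gives the bound $28\delta$. ∎

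***Proof of Theorem 3.1:*** Let $e_j(i)$ be the indicator of $i\in SV(\lambda_{n,j})$. The hypotheses pass to subfamilies of the sequences. By inclusion-exclusion it is thus enough to prove

$$\frac1n\sum_ih(z_i)\prod_{j\le r}e_j(i)\to\int h\rho^r\,dP \tag{10}$$

for all bounded measurable $h$. We use induction on $r$. The case $r=0$ is the law of large numbers.

By approximation in $L_1(P)$ and the law of large numbers, we may assume that $h$ is a step function with $|h|\le1$. Fix $\varepsilon>0$ and a step function $\rho'$ with values in $[0,1]$ and $\|\rho-\rho'\|_{L_1(P)}\le\varepsilon$. For large $n$ the step function

$$\psi:=h\prod_{j<r}A_{\lambda_{n,j}}$$

has level at most $m_{n,r}/K$. By (a) and (b), the left side of (10) is w.h.p. within $O(\varepsilon)$ of $\int\rho\psi\,dP$.

We now replace $\rho$ by $\rho'$, apply (c), return to $\rho$ by the law of large numbers, and apply (a). This shows that $\int\rho\psi\,dP$ is w.h.p. within $O(\varepsilon)$ of

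$$\frac1n\sum_i(h\rho)(z_i)\prod_{j<r}e_j(i).$$

By the induction hypothesis, this average tends to $\int h\rho^r\,dP$. ∎

***Proof of Theorem 3.4:*** Let $\varepsilon:=\frac18\int\rho(1-\rho)\,dP>0$, and choose $\rho'$ as above. Consider $\lambda=m^{-m}$ and $\lambda'=(m')^{-m'}$ with $m'=K^2m$, both in the range of Proposition 4.4. Assume that $m/K$ exceeds the level of $\rho'$.

Replacing $\rho$ by $\rho'$ and using (c), (a) and (b) in turn gives $\int\rho A_\lambda\,dP\le\int\rho^2\,dP+5\varepsilon$. Next we apply (a) to $\lambda$, and (b) to $\lambda'$ with $\psi=1-A_\lambda$. We find

$$\frac1n\#\big(SV(\lambda')\setminus SV(\lambda)\big)\ge\int\rho\,(1-A_\lambda)\,dP-2\varepsilon\ge\varepsilon. \tag{11}$$

Summing (11) along a geometric sequence of values of $m$ with ratio $K^2$ and applying Lemma 4.1 proves the theorem. ∎

***Proof of Theorem 3.5:*** The form of the kernel was used only in Lemmas 4.2 and 4.3. Both have qualitative substitutes.

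For fixed $\lambda$, the set of $f$ with $\|f\|_H\le\lambda^{-1/2}$ and $\operatorname{osc}f\ge c_0$ is compact in $C(X)$. Suppose that $f_j\to f$ in this set, $t_j\to t$ and $M_j\to\infty$. Then the cubes of level $M_j$ meeting $\{f_j=t_j\}$ eventually lie in any given neighbourhood of $\{f=t\}$, which is a compact null set by analyticity. Hence the conclusion of Lemma 4.2 holds on this set from some level $M(\lambda)$ on. By universality, Lemma 4.3 holds with some norm bound depending on $M$ and $\delta$.

The proof of Proposition 4.4 therefore shows the following. For each level $M$ and each sufficiently small fixed $\lambda$, w.h.p. (a) holds with level $M(\lambda)$ and (b) holds for all levels up to $M$. Statement (c) holds w.h.p. for every fixed level.

Choose $\lambda_1>\lambda_2>\dots$ successively, such that (b) always covers the level of $\rho'$, and (b) for $\lambda_{j+1}$ covers $M(\lambda_j)$. Then (11) holds for consecutive parameters. By Lemma 4.1, w.h.p. $N_T\ge r\varepsilon n/8$ for each fixed $r$. ∎

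Theorem 3.6 rests on an extremal problem on the real line. It is dual to a weighted form of the classical problem of approximating the sign function by band-limited functions (cf. [13]). We will not need its solution. The *spectrum* of a function is the support of its distributional Fourier transform.

Let $\Psi(v):=2\max\{0,v-1+2q\}$ and $q_0:=\min\{q,1-2q\}$. Let $B_\omega$ be the set of measurable $s:\mathbb R\to\mathbb R$ with $\operatorname{sgn}(t)s(t)\in[-q,1-q]$ whose spectrum avoids $(-\omega,\omega)$. Fix an even real Schwartz function $\phi$ with integral 1 and spectrum in $[-\frac14,\frac14]$. Then $\gamma:=\operatorname{sgn}-\operatorname{sgn}*\phi$ is bounded and rapidly decreasing. For a large integer $M$ put

$$V(s):=\int\gamma(Mt)s(t)\,dt-\int\Psi\big(\operatorname{sgn}(t)s(t)\big)\,dt.$$

We use the following observation twice. A pointwise convex combination of $s$ with a function of modulus at most $q_0$ preserves the range condition and does not increase the second integral.

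**Lemma 4.5** *There is a $\Phi\in(0,\infty)$, independent of $M$, such that $\sup_{B_\omega}V=\Phi/\omega$ for $M/2\le\omega\le4M$.*

*Moreover, let $s\in B_\omega$ with $M/2\le\omega\le2M$, and let $0<\kappa\le M/8$. Let $e:=s*\vartheta$, where $\hat\vartheta$ is smooth, real, equal to 1 on $[\omega-\kappa,\omega+4\kappa]$ and supported in $(\omega-2\kappa,\omega+5\kappa)$. If $\|e\|_\infty\le q_0/24$, then*

$$V(s)\le\frac{\Phi}{\omega+\kappa}+\frac{C\kappa^2}{M^3}.$$

***Proof:*** The Schwartz function $\gamma(M\cdot)-\gamma(\omega\cdot)$ has spectrum in $(-\omega,\omega)$. On $B_\omega$ we may thus replace $M$ by $\omega$ in the definition of $V$, and the formula for the supremum follows by scaling. The constant $\Phi$ is finite since $\gamma\in L_1$. It is positive since $s(t)=q_0\sin\omega t$ gives $V(s)=2q_0/\omega$.

For the second claim put $\zeta:=\exp(i\kappa t)$ and

$$\tilde s:=\cos^2(\kappa t/2)\,\Big(s+2\operatorname{Re}\big[e\,(3\zeta^2-2\zeta^3-1)\big]\Big).$$

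The spectrum of $s-2\operatorname{Re}e$ avoids $|\xi|<\omega+4\kappa$. That of $e\,(3\zeta^2-2\zeta^3)$ lies in $[\omega+2\kappa,\infty)$, and that of $\cos^2(\kappa t/2)$ lies in $[-\kappa,\kappa]$. So the spectrum of $\tilde s$ avoids $|\xi|<\omega+\kappa$.

Furthermore, $3\zeta^2-2\zeta^3-1=-(1-\zeta)^2(1+2\zeta)$ has modulus at most $12\sin^2(\kappa t/2)$. Hence

$$\tilde s=\cos^2(\kappa t/2)\,s+\sin^2(\kappa t/2)\,r\qquad\text{with }|r|\le q_0.$$

Thus $\tilde s\in B_{\omega+\kappa}$, and its $\Psi$-integral is at most that of $s$. Since $|\tilde s-s|\le C\kappa^2t^2$, we get $V(\tilde s)\ge V(s)-C\kappa^2/M^3$. ∎

***Proof of Theorem 3.6:*** We show that the dual solution, averaged along $\Gamma$, nearly maximizes $V$. Lemma 4.5 then forces it to change when $\lambda$ decreases slightly.

The eigenfunctions of the kernel are the spherical harmonics. The eigenvalue for degree $\ell$ is $\mu_\ell\asymp\sigma^{2\ell}/\Gamma(\ell+d/2)$, where $\Gamma(\cdot)$ is the gamma function [14]. Let $M_0\le M\le n^c$ with a large constant $M_0$, and put

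$$w:=M^{7/20},\qquad\kappa:=\lceil M^{2/5}\rceil.$$

We consider $\lambda=\mu_m$ for integers $m\in[M,2M]$.

Let $W_T$ be the $L_1$-Wasserstein distance between $P_T$ and $P$ for the metric $\|x-x'\|+|y-y'|$. Comparing the two measures on cubes of side $n^{-1/(d+2)}$ gives $W_T\le n^{-1/(d+3)}$ w.h.p. We call a quantity *negligible* if it is bounded by $C_AM^{-A}+CM^CW_T$ for every $A$, with $C$ independent of $A$. Only finitely many such estimates occur. We choose $c$ so small that all of them are $O(M^{-4})$. Errors in functions are measured in $L_2$ unless stated otherwise.

*Step 1: geometry.* Let $t(x)$ be the signed geodesic distance to $\Gamma$, so that $f_P=\operatorname{sgn}t$. For some $t_0>0$ it is smooth with $|\nabla t|=1$ on $\{|t|<2t_0\}$. On $(-2t_0,2t_0)$ its law under $P_X$ has a smooth positive density $J$.

Let $\chi_0\in C_c^\infty(-2t_0,2t_0)$ take values in $[0,1]$ and equal 1 on $[-t_0,t_0]$. Put $\chi(t):=\chi_0(t)\exp(-M^{2/3}t^2)$. On the support of $\chi_0$ we have $|\log(J(t)/J(0))|\le C|t|\le M^{2/3}t^2+CM^{-2/3}$, and therefore

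$$\chi\le(1+CM^{-2/3})\min\{J/J(0),\,J(0)/J\}. \tag{12}$$

Multiplication by a fixed function in $C_c^\infty$, by the Gaussian factor of $\chi$, or by their product widens a spectrum by at most $w$, up to a negligible error. The reason is that $w/M^{1/3}$ is a positive power of $M$.

In particular, let $u$ be bounded and supported in $\operatorname{supp}\chi_0$, and let its spectrum avoid $[-M/2,M/2]$ up to a negligible error. Pairing $u$ with $(\operatorname{sgn}*\phi)(Mt)$ times a fixed cutoff gives

$$\int u\operatorname{sgn}\,dt=\int u(t)\gamma(Mt)\,dt+\text{negligible}. \tag{13}$$

Next let $A$ be a fixed smooth function supported in $\{|t|<2t_0\}$, and let $\|u\|_{L_2(\mathbb R)}\le C$ and $\omega\le4M$. We claim:

$(*)$ If the spectrum of $u$ lies in $[-\omega,\omega]$, then $A\cdot(u\circ t)$ has a negligible component in degrees $\ge\omega+w$. If the spectrum avoids $(-\omega,\omega)$, the same holds for the degrees $\le\omega-w$.

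Indeed, $|\nabla t|=1$ gives $\|(\Delta+\xi^2)^j(Ae^{i\xi t})\|_2\le C_j(1+|\xi|)^j$ for all $j$. Moreover, $-\Delta$ acts on degree $\ell$ as multiplication by $\ell(\ell+d-2)$. For $D\ge w$, the component of $Ae^{i\xi t}$ in the degrees with $|\ell-|\xi||\ge D$ therefore has norm at most $C_jD^{-j}$. Fourier inversion and the Cauchy-Schwarz inequality give $(*)$.

*Step 2: the primal solution.* Write $g=g_{\mu_m}$. By (5), its component of degree $\ell\ge1$ has norm at most $\sqrt{\mu_\ell/\mu_m}$. So its part in degrees above $m+w$ is negligible in $C^1$, and hence $\|g\|_{C^1}\le CM^C(1+\|g\|_{L_1})$. We also have

$$q\|g\|_{L_1(P_X)}\le\mathcal R_{L,P}(g)\le1+CW_T\|g\|_{C^1}.$$

These two bounds give $\|g\|_{C^1}\le CM^C$. Thus $\mathcal R_{L,P}(g)-\mathcal R_{L,T}(g)$ is negligible.

For a function $a:X\times Y\to[0,1]$ put $v(x):=f_P(x)\,\mathbb E[ya|x]$. Then $v\in[-q,1-q]$ and

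$$\mathbb E[a|x]\le\min\{2q+v,\ 2-2q-v\}=2q+v-\Psi(v). \tag{14}$$

Every $v\in[-q,1-q]$ is attained with equality in (14). Since $L(yg)\ge a(1-yg)$, every measurable $v:X\to[-q,1-q]$ satisfies

$$\mathcal R_{L,P}(g)\ge2q+\int\big(v-\Psi(v)-f_Pvg\big)\,dP_X.$$

Choose $s\in B_{m+4w}$ within $M^{-3}$ of maximizing $V$. Its $\Psi$-integral is $O(1/M)$. We take $v:=(\chi\,s\operatorname{sgn})\circ t$ and estimate the three terms.

- By $(*)$, the term $\int f_Pvg\,dP_X$ is negligible.
- By (13) applied to $\chi Js$, we have $\int v\,dP_X=J(0)\int\gamma(Mt)s\,dt+O(M^{-2})$.
- By convexity and (12), we have $\int\Psi(v)\,dP_X\le J(0)\int\Psi(s\operatorname{sgn})\,dt+O(M^{-5/3})$.

Using (6) and $M^{-5/3}\le w/M^2$, we conclude that

$$\frac1n\sum_ia_i(\mu_m)\ge2q+J(0)\frac\Phi m-O(w/M^2). \tag{15}$$

*Step 3: the dual solution.* Couple $(x,y)\sim P$ with a uniformly chosen sample $z_I$ so that their expected distance is $W_T$. Put

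$$\tilde a_m(x,y):=\mathbb E[a_I(\mu_m)\,|\,x,y],\qquad s_m(x):=\mathbb E[y\tilde a_m|x],\qquad\bar s_m(\tau):=\mathbb E[s_m\,|\,t=\tau].$$

For smooth $u$ we have $|\int us_m\,dP_X-\int u\,d\nu_{\mu_m}|\le CW_T\|u\|_{C^1}$. By (5), a normalized harmonic of degree $\ell$ has $\nu_{\mu_m}$-integral at most $2\sqrt{\mu_m/\mu_\ell}$. So the density of $s_m\,dP_X$ has a negligible component in degrees $\le m-w$.

By $(*)$ and duality, the spectra of $\chi_0\bar s_m$ and $\chi_0J\bar s_m$ avoid $|\xi|<m-2w$, up to negligible errors. Hence the spectrum of $\chi\bar s_m$ avoids $|\xi|<m-3w$ in the same sense. Let $r_m$ be the $L_2$-projection of $\chi\bar s_m$ onto the frequencies $|\xi|\le m-4w$. It is negligible in $L_2$, and thus also in $L_\infty$. By the observation before Lemma 4.5,

$$s_m^*:=(1-M^{-3})(\chi\bar s_m-r_m)\in B_{m-4w},$$

and its $\Psi$-integral is at most that of $\chi\bar s_m$.

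By (14) we have

$$\frac1n\sum_ia_i(\mu_m)=\int\tilde a_m\,dP\le2q+\int f_Ps_m\,dP_X-\int\Psi(f_Ps_m)\,dP_X.$$

The function $(1-\chi_0\circ t)f_P$ is smooth, so it contributes negligibly to the first integral on the right. By (13), this integral therefore equals $J(0)\int\gamma(Mt)s_m^*\,dt+O(M^{-2})$, which is $O(1/M)$. By (15), the second integral is then $O(1/M)$ as well. By Jensen's inequality and (12), it is at least $(1-CM^{-2/3})J(0)\int\Psi(s_m^*\operatorname{sgn})\,dt$. Comparing with (15), we obtain

$$V(s_m^*)\ge\Phi/m-O(w/M^2). \tag{16}$$

*Step 4: the solution has to move.* Let $\omega:=m-4w$ and $m':=m+6\kappa\le2M$. Take $\hat\vartheta$ in Lemma 4.5 to be a shifted and rescaled fixed bump function, so that $\|\vartheta\|_1\le C$ and $\|\vartheta\|_\infty\le C\kappa$.

Since $w=o(\kappa)$ and $\kappa=o(M)$, inequality (16) is incompatible with the conclusion of that lemma. Hence $\|s_m^**\vartheta\|_\infty>q_0/24$. On the other hand, $s_{m'}^**\vartheta=0$. Consequently

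$$\frac1n\sum_i|a_i(\mu_m)-a_i(\mu_{m'})|\ge c\,\|\chi\bar s_m-\chi\bar s_{m'}\|_1\ge\frac c\kappa. \tag{17}$$

*Step 5: fractional coefficients.* Let $p$ be the part of $g$ in degrees up to $D:=M^4$. Then $|g-p|\le\epsilon:=(C/D)^{D/2}$. By (4), every sample with $0<a_i<1$ lies in one of the two sets $\{|p\pm1|\le\epsilon\}$.

A trigonometric polynomial $h$ of degree $D$ satisfies $\sup|h|\le(C/|E|)^{2D}\sup_E|h|$ for every set $E$ of positive measure [15]. We apply this on the great circles through a maximum point of $|p\pm1|$ and use (7). This shows that the two sets have $P_X$-measure at most $CD^{-1/4}=C/M$.

Sets of this form with degree at most $n^{4c}$ have VC dimension $O(n^{4cd})$. For small $c$, their empirical measures are thus w.h.p. uniformly within $n^{-c}\le1/M$ of their true measures. So at most $Cn/M$ coefficients are fractional, and (17) gives

$$\#\big(SV(\mu_m)\triangle SV(\mu_{m'})\big)\ge cn/\kappa.$$

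There are at least $cM/\kappa$ consecutive steps of this kind in $[M,2M]$. Lemma 4.1 yields $cnM/\kappa^2\ge c'nM^{1/5}$ breakpoints in $[\mu_{2M},\infty)$. Since $\mu_{2M}\ge(4M)^{-4M}$ for large $M$, the theorem follows. ∎

On the circle we can count oscillations directly. We identify $X$ with $\mathbb R/2\pi\mathbb Z$. Then

$$k(\theta,\theta')=\sum_{j\in\mathbb Z}\mu_je^{ij(\theta-\theta')},\qquad\mu_j=e^{-2\sigma^2}I_{|j|}(2\sigma^2)\asymp\sigma^{2|j|}/|j|!,$$

where $I_j$ is the modified Bessel function. Let $\hat\nu_\lambda(j):=\int e^{-ij\theta}\,d\nu_\lambda$, and let $2N(\lambda)$ be the number of local extrema of $g_\lambda$. The next two lemmas show that the Fourier coefficients of $\nu_\lambda$ set in abruptly at the frequency $N(\lambda)$.

**Lemma 4.6** *For all $\lambda$ and $j$ we have $|\hat\nu_\lambda(j)|\le C\,4^{|j|-N(\lambda)}$.*

***Proof:*** Since $|\hat\nu_\lambda|\le1$ and $\hat\nu_\lambda(0)=0$, we may assume that $N=N(\lambda)$ is large and that $j=N-l\ge1$ with $l$ large. Put $c_j:=j\mu_j\hat\nu_\lambda(j)$. The function $G(\zeta):=\sum_jc_j\zeta^j$ is holomorphic for $\zeta\ne0$. On the unit circle it is a multiple of $g_\lambda'$, so it has $2N$ zeros $\zeta_i$ there.

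Let $p(\zeta):=\zeta^{-N}\prod_i(\zeta-\zeta_i)$. Both $|G|$ and $|p|$ are invariant under $\zeta\mapsto1/\bar\zeta$. Put

$$\tau:=\min\{1,1/(2\sigma^2)\},\qquad R:=\tau N,\qquad G_R:=\max_{|\zeta|=R}|G|.$$

On $|\zeta|=R$ we have $|p|\ge R^N(1-1/R)^{2N}\ge cR^N$. By the maximum principle, $|G/p|\le CG_RR^{-N}$ for $1/R\le|\zeta|\le R$.

Let $1/\tau\le l<N$. On $|\zeta|=N/l$ we have $|p|\le(N/l)^Ne^{2l}$. Cauchy's estimate on this circle gives

$$|c_{N-l}|\,R^{N-l}\le CG_R\Big(\frac{e^2}{\tau l}\Big)^l. \tag{18}$$

Now $G_R\le2\sum_{j\ge1}|c_j|R^j$. By (18) there is a constant $l_0$ such that the terms with $j\le N-l_0$ contribute at most $G_R/2$. Since $\sigma^2R/N\le1/2$, it follows that

$$G_R\le4\sum_{j>N-l_0}j\mu_jR^j\le CN\mu_NR^N.$$

We insert this into (18) and use $N/(N-l)\le l+1$ and $\mu_N/\mu_{N-l}\le C(e\sigma^2/N)^l$. This gives $|\hat\nu_\lambda(N-l)|\le C(C/l)^l\le C'4^{-l}$. ∎

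The proof of the next lemma tests $\nu_\lambda$ against a polynomial with a prescribed sign pattern, as in Markov's moment problem (cf. [16]). We write $A_m(\lambda):=\sum_{|j|\le m}|\hat\nu_\lambda(j)|$.

**Lemma 4.7** *Under the assumptions of Theorem 3.7 there are $c_1,c_2>0$ such that w.h.p.*

$$A_{N(\lambda)+|\Gamma|}(\lambda)\ge c_1\qquad\text{whenever}\quad N(\lambda)\le m_n:=\big\lfloor c_2(n/\log n)^{1/(1+2\beta)}\big\rfloor.$$

***Proof:*** The extrema of $g=g_\lambda$ and the points of $\Gamma$ cut the circle into at most $2N+|\Gamma|$ arcs. On each of them $f_P-g$ is strictly monotone. Count every sign change of $f_P-g$ once, and every other zero outside $\Gamma$ twice. A zero of the second kind is a common endpoint of two arcs, so the total is even and at most $2N+2|\Gamma|$. Hence there is a real trigonometric polynomial $h$ of degree $D\le N+|\Gamma|$ with

$$\operatorname{sgn}h=\operatorname{sgn}(f_P-g)\quad\text{outside }\Gamma.$$

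Let $u:=f_Ph$, with positive and negative parts $u_\pm$. By (4), the term $y_ia_ih(x_i)$ equals $u_+(x_i)$ if $y_i=f_P(x_i)$. Otherwise it is at least $u_-(x_i)-u_+(x_i)$. Therefore

$$\int h\,d\nu_\lambda\ge\int u_+\,dP_1+\int u_-\,dP_2,$$

where

$$P_1:=\frac1n\sum_iy_if_P(x_i)\delta_{x_i},\qquad P_2:=\frac1n\sum_{y_i\ne f_P(x_i)}\delta_{x_i}.$$

The expectations of $P_1$ and $P_2$ have densities at least $cW$, where $W:=\operatorname{dist}(\cdot,\Gamma)^\beta$.

We use Bernstein's deviation inequality and a union bound over a grid of mesh $1/n$. W.h.p. both measures then differ from their expectations by at most $\delta_n:=C\sqrt{\log n/(nm_n)}$ on every arc of length at most $2\pi/m_n$. Split the circle into $m_n$ equal arcs $I$. By partial integration, replacing $P_1,P_2$ by their expectations causes an error of at most

$$\delta_n\sum_\pm\sum_I\big(\inf_Iu_\pm+\operatorname{Var}_Iu_\pm\big)\le C\delta_nm_n\|h\|_1.$$

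Here we used the classical bounds $\|h'\|_1+\|h\|_\infty\le Cm_n\|h\|_1$. They also show that half of $\|h\|_1$ comes from points at distance at least $c/m_n$ from $\Gamma$, so $\|h\|_1\le Cm_n^\beta\|hW\|_1$. The error is thus at most $C(m_n^{1+2\beta}\log n/n)^{1/2}\|hW\|_1$. For small $c_2$ we obtain

$$\int h\,d\nu_\lambda\ge c\,\|hW\|_1. \tag{19}$$

The polynomial $p(\zeta):=\sum_{|j|\le D}\hat h(j)\zeta^{j+D}$ has modulus $|h|$ on the unit circle. The function $\log|p|$ is subharmonic, and $\log W$ is integrable. So the Poisson formula and Jensen's inequality give $|p|\le C\|hW\|_1$ on $|\zeta|=1/2$. Hence $|\hat h(j)|\le C2^{D-|j|}\|hW\|_1$, and (19) implies

$$\sum_{|j|\le N+|\Gamma|}2^{N-|j|}\,|\hat\nu_\lambda(j)|\ge c.$$

By Lemma 4.6 the terms with $|j|\le N-l$ contribute at most $C2^{-l}$. Taking a large constant $l$ proves the lemma. ∎

***Proof of Theorem 3.7:*** We have $f_{\lambda_0}=\frac1{2\lambda_0}\sum_j\mu_j\hat\nu_{\lambda_0}(j)e^{ij\theta}$. So (7) and Lemma 4.6 show that $N(\lambda_0)\le N_0$ for a constant $N_0$. By Lemma 4.7, $A_m(\lambda_0)\ge c_1$ for all $m\ge N_0+|\Gamma|$. On the other hand, (5) gives $A_m(\lambda)\le C\sqrt{\lambda/\mu_m}$.

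By continuity there is thus a largest $\lambda_m\le\lambda_0$ with $A_m(\lambda_m)=c_1/2$. The sequence $(\lambda_m)$ is non-increasing, and $\lambda_m\ge c\mu_m$.

By Lemma 4.6 we can fix an integer $l$ such that $A_{N(\lambda)+|\Gamma|-l}(\lambda)\le c_1/8$ for all $\lambda$. Let $N_0+|\Gamma|\le m\le m_n-l$. Since $A_m(\lambda_m)>c_1/8$, we have $N(\lambda_m)\le m+l\le m_n$. Lemma 4.7 then gives $N(\lambda_m)+|\Gamma|>m$, and hence $A_{m-l}(\lambda_m)\le c_1/8$.

For large $m\le m_n-2l$, consider the $2l$ frequencies with $m-l<|j|\le m$. The sum of $|\hat\nu_\lambda(j)|$ over them is at least $3c_1/8$ for $\lambda=\lambda_m$. It is at most $c_1/8$ for $\lambda=\lambda_{m+l}$. Therefore

$$\frac1n\sum_i|a_i(\lambda_m)-a_i(\lambda_{m+l})|\ge\frac{c_1}{8l}.$$

At each of the two parameters, the equation $|g_\lambda|=1$ has at most $4m_n=o(n)$ solutions. By (4), all other coefficients equal 0 or 1. Hence

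$$\#\big(SV(\lambda_m)\triangle SV(\lambda_{m+l})\big)\ge cn.$$

We sum along an arithmetic progression with difference $l$ and apply Lemma 4.1. For all large $m\le m_n-2l$ this gives $cnm$ breakpoints in $[c\mu_m,\infty)$. Since $c\mu_m\ge(2m)^{-2m}$ for large $m$, and $N_T(\cdot)$ is increasing, the theorem follows. ∎
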